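\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{A Three-Moment Proof of the Chunk-Guided Q-Learning Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chunk-Guided Q-Learning (CGQ) damps the noise of temporal-difference (TD) learning by pulling the critic toward a stable but biased guide. Song, Park, and Lee bound its asymptotic mean squared error by introducing the fixed point of a regularized operator, locating that point, and estimating the fluctuations around it. We give a direct proof that needs no regularized fixed point. The variance, mean, and second moment of the update satisfy three scalar inequalities, and substituting each into the next gives the bound. The argument recovers the full theorem, including its comparisons with single-step and action-chunked TD learning. It also divides the cross-term by $1+\beta+\gamma$, where $\beta$ is the guidance weight and $\gamma$ is the contraction factor.
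\end{abstract}

\section{Introduction}

A TD critic is trained on its own predictions, so noise introduced by one update survives into later ones. Critics that evaluate chunks of actions bootstrap less often \citep{li2025}, but can converge to a suboptimal value function. CGQ \citep{song2026} trains a single-step critic and uses a chunked critic as its guide.

The main theorem of \citet[Theorem~4.2]{song2026} bounds the asymptotic error of an idealized CGQ iteration by a noise term, a bias term, and a cross-term proportional to the curvature of the Bellman operator. A suitable guidance weight makes this bound smaller than the error of the guide. Under a curvature condition, it also makes the bound smaller than that of single-step TD learning.

Their proof, the only earlier one we know, is organized around the fixed point $Q_\beta^*$ of the noiseless regularized update. It bounds the distance from $Q_\beta^*$ to the optimal critic, bounds two moments of the iterates about $Q_\beta^*$, and then recombines these estimates. Yet $Q_\beta^*$ does not appear in the theorem, so we ask:
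\begin{quote}
\emph{``Can the error bound be read directly from the update rule?''}
\end{quote}

It can. The second moment of the update gives a recursion for the error with one unknown term, which is linear in the mean of the Bellman target. Curvature controls that mean in terms of the variance, and contraction controls the variance.

This paper contributes the following:
\begin{itemize}
\item A self-contained proof of the CGQ bound from three scalar inequalities. It uses no auxiliary fixed point and no estimate of the derivative of the Bellman operator.
\item A cross-term that is smaller by a factor of $1+\beta+\gamma$, obtained with no extra step. This relaxes the curvature condition by a factor of $1+\gamma$.
\item The same bound for a guide that changes deterministically over time.
\end{itemize}

\section{Preliminaries}

\paragraph{Problem setting.}
Critics are elements of a real Hilbert space $\mathcal Q$, such as the $L_2$ space of a state-action distribution. For a square-integrable random element $X$ of $\mathcal Q$, write $\Var X=\E\|X-\E X\|^2$. Recall that $\Var X\le \E\|X-y\|^2$ for every $y\in\mathcal Q$.

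\paragraph{Guided TD learning.}
Fix an operator $\T:\mathcal Q\to\mathcal Q$, a guide $Q_c\in\mathcal Q$, and a weight $\beta\ge0$. The CGQ iteration is
\begin{equation}
Q_{k+1}=\frac{1}{1+\beta}\,(\T Q_k+\varepsilon_k)+\frac{\beta}{1+\beta}\,Q_c,
\label{eq:update}
\end{equation}
where $Q_0$ is deterministic or, more generally, square integrable. We assume the following.
\begin{itemize}
\item[(A1)] \emph{Contraction.} For some $\gamma\in[0,1)$ and all $Q,Q'$, we have $\|\T Q-\T Q'\|\le\gamma\|Q-Q'\|$. The fixed point of $\T$ is denoted by $Q^*$.
\item[(A2)] \emph{Bounded curvature.} $\T$ has a Fr\'echet derivative $\mathrm D\T$, and for all $Q,Q'$,
\[
\|\T Q-\T Q'-\mathrm D\T(Q')(Q-Q')\|\le \tfrac L2\|Q-Q'\|^2 .
\]
\item[(A3)] \emph{Centered noise.} For some $\sigma>0$ and all $k$, we have $\E[\varepsilon_k\mid Q_k]=0$ and $\E\|\varepsilon_k\|^2\le\sigma^2$.
\end{itemize}
Assumptions (A1) and (A2) are those of \citet[Appendix~E]{song2026}, and their independent zero-mean noise satisfies (A3). Throughout, $d=\|Q^*-Q_c\|$.

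\section{Motivation: Which Moments to Track}

Two shorter arguments come close to the theorem, and their shortcomings explain our choice of moments. The proofs do not depend on this section.

\subsection{The Second Moment Alone Ignores Curvature}

Squaring the update about $Q^*$ produces the term $\langle \E\,\T Q_k-Q^*,\,Q_c-Q^*\rangle$. Bounding it by $\gamma d\,(\E\|Q_k-Q^*\|^2)^{1/2}$ closes the recursion. However, this treats centered fluctuations as if they were bias, and it leaves a cross-term even when $\T$ is linear.

\subsection{Mean and Variance Alone Square the Curvature}

One can also bound the mean and variance separately and use $\E\|Q_k-Q^*\|^2=\Var Q_k+\|\E Q_k-Q^*\|^2$. The bound on the mean contains a multiple of $L\sigma^2$. Squaring it leaves an unwanted multiple of $L^2\sigma^4$, even at $\beta=0$.

\paragraph{Implication.}
The bound on the mean from the second argument should be inserted into the recursion from the first, where the mean appears only linearly.

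\section{Three-Moment Analysis of CGQ}

\subsection{Theoretical Analysis}

The bound of \citet{song2026} is
\begin{equation}
f(\beta)=
\underbrace{\frac{\sigma^2}{(1+\beta)^2-\gamma^2}}_{\text{noise }V(\beta)}
+\underbrace{\frac{\beta^2d^2}{(1+\beta-\gamma)^2}}_{\text{bias }B(\beta)}
+\underbrace{\frac{L(1+\beta)\beta d\,\sigma^2}{((1+\beta)^2-\gamma^2)(1+\beta-\gamma)^2}}_{\text{cross-term }C(\beta)} .
\end{equation}
We prove it in a sharper form.

\begin{theorem}[\textbf{Error of guided TD learning}]
\label{thm:main}
Under (A1)--(A3), for every $\beta\ge0$,
\begin{equation}
\limsup_{k\to\infty}\E\|Q_k-Q^*\|^2
\;\le\; \tilde f(\beta):=V(\beta)+B(\beta)+\frac{C(\beta)}{1+\beta+\gamma}
\;\le\; f(\beta).
\end{equation}
\end{theorem}

At $\beta=0$, both $f$ and $\tilde f$ equal the single-step bound $\sigma^2/(1-\gamma^2)$. As $\beta\to\infty$, both tend to the guide's squared error $d^2$. The next result compares the best weight with these two extremes.

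\begin{corollary}[\textbf{Comparison with the two extremes}]
\label{cor:main}
Suppose $d>0$, and let $F$ be either $f$ or $\tilde f$.
\begin{enumerate}
\item[(a)] $F$ attains its minimum over $[0,\infty)$ at some finite $\beta^*$, and $F(\beta^*)<d^2$.
\item[(b)] Suppose that $Ld<\frac{2(1-\gamma)}{1+\gamma}$ if $F=f$, or that $Ld<2(1-\gamma)$ if $F=\tilde f$. Then
\[
0<\beta^*<\infty
\qquad\text{and}\qquad
F(\beta^*)<\min\Big\{\frac{\sigma^2}{1-\gamma^2},\;d^2\Big\}.
\]
\item[(c)] The curvature conditions are not necessary: if $d^2\le\sigma^2/(1-\gamma^2)$, the conclusion of (b) holds for every $L$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:main} and the case $F=f$ of Corollary~\ref{cor:main} together give Theorem~4.2 of \citet{song2026}, including its formal versions, Theorem~E.7 and Corollary~E.9. The condition $d>0$ is implicit in their strict comparisons, since no error bound can lie below $d^2=0$. Complete proofs are in Appendix~\ref{sec:proofs}.

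\subsection{Q\&As}

\noindent\textbf{Q: Which steps of the earlier proof are no longer needed?}

\smallskip
The earlier proof reaches the bound through a preliminary theorem and five lemmas (E.1--E.6). Three of its ingredients are absent here.
\begin{itemize}
\item \emph{The regularized fixed point.} We do not construct $Q_\beta^*$, so we need neither the residual inequality for contractions nor the estimate of $\|Q_\beta^*-Q^*\|$.
\item \emph{The linearized dynamics.} A Taylor expansion at $Q_\beta^*$ leaves a linear term, which must be propagated using a bound on $\|\mathrm D\T\|$. We expand at the current mean, where the linear term has expectation zero.
\item \emph{The recombination.} Our last recursion is already for $\E\|Q_k-Q^*\|^2$, so there is no change of center at the end.
\end{itemize}
In exchange, we use three scalar recursions where the earlier proof uses two. The additional one is the one-line contraction of the variance.

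\medskip
\noindent\textbf{Q: Must the guide stay fixed?}

\smallskip
No. The proof uses only that the guide at each step is deterministic and lies within distance $d$ of $Q^*$. Theorem~\ref{thm:main} therefore holds, with the same proof, for any deterministic sequence of such guides. In that setting there is in general no single regularized fixed point to expand around.

\section{Related Work}

\paragraph{Guided and anchored value learning.}
The closest work is \citet{song2026}, to whom the model and the theorem are due. We keep three of their ideas: orthogonality removes the noise cross-terms, curvature bounds a mean in terms of a second moment, and the best weight is located by examining the bound near $0$ and $\infty$. The update \eqref{eq:update} is a noisy, constant-weight form of the anchored iteration of \citet{halpern1967}. Anchoring with diminishing weights has been studied for value iteration by \citet{lee2023} and with stochastic errors by \citet{bravo2024}.

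\paragraph{Moments of noisy contractions.}
The individual inequalities we use are standard. Taylor expansion at the mean is the usual way to bound a Jensen gap by a variance; see \citet{liao2019}. Our variance recursion is an elementary counterpart of the variance bound for contracting Markov chains in \citet{ollivier2009}. \citet{dieuleveut2020} use moment equations to relate stationary bias to covariance in constant-step stochastic gradient descent. \citet{chandak2026} gives elementary mean-square bounds for contractive stochastic approximation in general norms, with decreasing step sizes and no guide. Our contribution is the choice of three quantities whose recursions give the CGQ bound directly.

\section{Closing Remarks}

The CGQ bound follows by estimating the variance, then the mean of the Bellman target, and then the error. Of the factor $1+\beta+\gamma$ gained in the cross-term, a factor $1+\beta$ is also available in the earlier proof, by noting that the regularized operator has curvature at most $L/(1+\beta)$. That observation alone leaves the slope of the bound at $\beta=0$ unchanged, so it does not give our relaxed curvature condition.

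The limitations of the model remain. Contraction in a Hilbert norm and bounded curvature are assumptions, and a Bellman optimality operator need not satisfy them. As in the original theorem, the comparison with single-step TD learning is between upper bounds. A random guide trained on the same data as the critic would introduce correlations that we do not analyze.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The weights in \eqref{eq:update} sum to one, so we may move the origin to $Q^*$. Then $\|\T Q\|\le\gamma\|Q\|$ for all $Q$. With $a=1+\beta$ and $g=\beta d=\|\beta Q_c\|$, the update reads
\begin{equation}
aQ_{k+1}=\T Q_k+\beta Q_c+\varepsilon_k .
\label{eq:step}
\end{equation}
Every square-integrable $X$ satisfies
\begin{equation}
\Var(\T X)\le\E\|\T X-\T(\E X)\|^2\le\gamma^2\Var X,
\qquad
\|\E\,\T X\|\le\gamma\|\E X\|+\tfrac L2\Var X .
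\label{eq:facts}
\end{equation}
The first estimate is (A1). For the second, apply (A2) with $Q=X$ and $Q'=\E X$, and take expectations: the linear term vanishes, and $\|\T(\E X)\|\le\gamma\|\E X\|$.

Define
\[
v_k=\Var Q_k,\qquad m_k=\|\E\,\T Q_k\|,\qquad e_k=\E\|Q_k\|^2,
\]
which are finite by induction. By (A3), the noise $\varepsilon_k$ is orthogonal to every square-integrable function of $Q_k$. Taking the variance, mean, and second moment of \eqref{eq:step} therefore gives
\begin{align}
a^2v_{k+1}&\le\gamma^2v_k+\sigma^2, \label{eq:v}\\
a\,m_{k+1}&\le\gamma\,(m_k+g)+\tfrac{aL}{2}\,v_{k+1}, \label{eq:m}\\
a^2e_{k+1}&\le\gamma^2e_k+2g\,m_k+g^2+\sigma^2. \label{eq:e}
\end{align}
Here \eqref{eq:v} uses \eqref{eq:facts} with $X=Q_k$. Inequality \eqref{eq:m} uses \eqref{eq:facts} with $X=Q_{k+1}$, together with $a\|\E Q_{k+1}\|\le m_k+g$. Inequality \eqref{eq:e} uses $\langle\E\,\T Q_k,\beta Q_c\rangle\le g\,m_k$.

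If nonnegative numbers satisfy $u_{k+1}\le\rho u_k+w_k$ with $0\le\rho<1$, then summing the geometric series gives $\limsup u_k\le(\limsup w_k)/(1-\rho)$. Apply this to \eqref{eq:v}, \eqref{eq:m}, and \eqref{eq:e} in turn. The upper limits $v,m,e$ of the three sequences satisfy
\[
v\le\frac{\sigma^2}{a^2-\gamma^2}=V(\beta),
\qquad
m\le\frac{\gamma g+aLV(\beta)/2}{a-\gamma},
\]
and, since $g^2+2\gamma g^2/(a-\gamma)=g^2(a+\gamma)/(a-\gamma)$,
\[
e\le\frac{\sigma^2+g^2+2gm}{a^2-\gamma^2}
\le V(\beta)+\frac{g^2}{(a-\gamma)^2}+\frac{1}{a+\gamma}\cdot\frac{aLg\,V(\beta)}{(a-\gamma)^2}
=\tilde f(\beta).
\]
Finally, $\tilde f(\beta)\le f(\beta)$ because $a+\gamma\ge1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
(a) As $\beta\to\infty$, both $V$ and $C$ are $O(\beta^{-2})$, while $B=d^2\big(1-\frac{1-\gamma}{1+\beta-\gamma}\big)^2$. Hence
\[
F(\beta)=d^2-\frac{2(1-\gamma)d^2}{\beta}+O(\beta^{-2}).
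\]
The continuous function $F$ thus tends to $d^2$ from below, so it attains a minimum on $[0,\infty)$ that is less than $d^2$.

(b) Put $V_0=F(0)=\sigma^2/(1-\gamma^2)>0$. We have $C(0)=0$ and
\[
V'(0)=-\frac{2V_0}{1-\gamma^2},\qquad B'(0)=0,\qquad C'(0)=\frac{Ld\,V_0}{(1-\gamma)^2}.
\]
Consequently,
\[
f'(0)=\frac{V_0}{(1-\gamma)^2}\Big(Ld-\frac{2(1-\gamma)}{1+\gamma}\Big),
\qquad
\tilde f'(0)=\frac{V_0}{(1-\gamma)^2}\cdot\frac{Ld-2(1-\gamma)}{1+\gamma}.
\]
The stated condition makes $F'(0)<0$. Therefore $F(\beta^*)<F(0)$ and $\beta^*>0$, and (a) supplies the remaining claims.

(c) By (a), $F(\beta^*)<d^2\le F(0)$, which again forces $\beta^*>0$.
\end{proof}

\end{document}
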